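# Fractional Retargetability Determines How Strongly Decision-Makers Tend To Seek Power

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk from power-seeking AI depends partly on what share of possible goals lead an agent to keep its options open. Turner and Tadepalli [2022] proved that if $n$ permutations of an agent's parameters each turn a preference for $A$ into a preference for $B$, without collisions, then $B$ is preferred at least $n$ times as often as $A$ on every orbit. However, this condition can fail even for a utility maximizer whose tendency is arbitrarily strong. We replace it with *fractional retargetability*, which is necessary and sufficient. We then determine the best ratio that can be guaranteed, for every finite decision problem and every convex class of equivariant decision rules. The resulting bounds need neither involutions nor copies of $A$ inside $B$, and some need no symmetry of the environment. We settle Turner and Tadepalli's conjecture on fractional ratios. For agents which spread their choice over many interchangeable options, we improve their ratio exponentially.

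## 1 Introduction

Omohundro [2008] and Bostrom [2012] argue that agents with very different goals will often take the same intermediate steps, such as avoiding shutdown. Turner et al. [2021] formalized this by counting over the permuted variants of a reward function, which form its *orbit*.

Turner and Tadepalli [2022], cited below as [TT22], extended the count beyond optimal agents. Their main result (Theorem 3.6) says that an $n$-retargetable decision-maker prefers an option set $B$ to an option set $A$ at a ratio of at least $n$ to $1$ on every orbit. Their Theorem A.13 verifies the hypothesis for rules determined by expected utility, when involutions of the environment place $n$ compatible copies of $A$ inside $B$. This leaves open what the true ratio is, and whether there is any tendency when the copies are missing.

We answer both questions. Instead of sending each parameter which favors $A$ to $n$ parameters which favor $B$, we compare one list of permutations with another. This gives an exact criterion (Theorem 3.3). Our main result, Theorem 3.5, constructs one pair of lists which works for a whole class of decision-makers, and proves that the ratio it certifies is the best possible. Table 1 shows what this gains in particular cases.

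| Situation | Ratio from [TT22] | Ratio proved here |
|---|---|---|
| Arbitrary finite option sets | $n$, given $n$ compatible copies | the optimal ratio (Theorem 3.5) |
| Lotteries on $k\ge2$ of $d$ outcomes, with $A$ those that risk shutdown | none | $\frac{d-2k+1}{2k-1}$, optimal (Theorem 4.1) |
| $a$ options against $b\ge a$ options, all interchangeable | $\lfloor b/a\rfloor$ | $b/a$, optimal (Theorem 4.2) |
| The same with $b>a$, when no option gets probability above $\frac1{2t-1}$ | $\lfloor b/a\rfloor$ | $2\left(\frac{a+b}{4a}\right)^t-1$ (Theorem 4.6) |
| Boltzmann or satisficing choice, with $n$ random copies of $A$ and no environmental symmetry | not covered | order $\sqrt{n/(d\log d)}$ with high probability (Theorem 4.4, Corollary 4.5) |

*Table 1: Guaranteed ratios of preference for $B$ over $A$.*

Section 2 gives an example, and Section 3 develops the general theory. Section 4 computes the optimal ratio, and Section 5 applies it to power-seeking. Full proofs are in the appendices.

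## 2 A tendency which no single permutation explains

Suppose there are $d\ge5$ outcomes, and outcome $1$ is shutdown. Each available plan is a fair coin flip between two different outcomes. Let $A$ be the plans which risk shutdown, and let $B$ be the rest.

Given a utility vector $u$ with distinct entries, a maximizer flips between its two favorite outcomes. It chooses from $A$ exactly when shutdown is one of them. Across the orbit of $u$, it therefore chooses $B$ at a ratio of $(d-2)/2$ to $1$.

Yet this agent is not even $1$-retargetable. For any permutation $\phi$, some vector $u'$ in the orbit has both $1$ and $\phi^{-1}(1)$ among its top two outcomes. Then $u'$ and $\phi u'$ both choose from $A$.

The tendency appears once we use two lists. Let $\tau_i$ swap outcomes $1$ and $i$, so that $\tau_i u$ chooses from $A$ exactly when $i$ is in the top two of $u$. The number of top-two outcomes among $3,\dots,d$ equals the number of outcomes among $1,2$ which miss the top two. So $A$ is chosen as many times among $\tau_3u,\dots,\tau_du$ as $B$ is chosen among $\tau_1u,\tau_2u$. Summing over the orbit recovers the ratio $(d-2)/2$.

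The maximizer is not special. We will see that every randomized rule determined by expected utility has ratio $(d-3)/3$ here, and that no larger ratio holds for all of them.

## 3 Formal notions of fractional retargetability and optimal ratios

Let the parameter space $\Theta$ be a subset of a set on which the symmetric group $S_d$ acts. Let $f(A\mid\theta)$ and $f(B\mid\theta)$ be real numbers, such as the probabilities of choosing from $A$ and from $B$. For an orbit $O=S_d\cdot\theta$ with $\theta\in\Theta$, write

$$O_A=\{\theta'\in O\cap\Theta: f(A\mid\theta')>f(B\mid\theta')\},\qquad O_B=\{\theta'\in O\cap\Theta: f(B\mid\theta')>f(A\mid\theta')\}.$$

**Definition 3.1 (Orbit ratio).** For $r\ge0$, $f$ *has ratio* $r$ if $|O_B|\ge r|O_A|$ for every orbit $O$. It has ratio $\infty$ if every $O_A$ is empty.

This is the relation $f(B\mid\theta)\ge^r_{\text{most}:\Theta}f(A\mid\theta)$ of [TT22]. They call $f$ *$n$-retargetable* if each orbit admits permutations $\phi_1,\dots,\phi_n$ for which the sets $\phi_iO_A$ are pairwise disjoint subsets of $O_B$. Their main theorem says that such an $f$ has ratio $n$.

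**Definition 3.2 (Fractionally retargetable function).** Let $0\le r<\infty$. We call $f$ *fractionally $r$-retargetable* if each orbit $O$ admits lists $\phi_1,\dots,\phi_n$ and $\psi_1,\dots,\psi_k$ in $S_d$, with $k\ge1$ and $n\ge rk$, such that

$$\#\{i:\theta'\in\phi_iO_A\}\le\#\{j:\theta'\in\psi_jO_B\}\qquad\text{for all }\theta'\in O.\tag{1}$$

The lists may contain repetitions. The case $k=1$, $\psi_1=\mathrm{id}$ is exactly $n$-retargetability, so the next theorem contains [TT22, Theorem 3.6].

**Theorem 3.3 (Fractional retargetability characterizes orbit-level tendencies).** *A function has ratio $r<\infty$ if and only if it is fractionally $r$-retargetable.*

This theorem is a double count. The real work is to find good lists without knowing the agent's decisions. We now do so using only the symmetries which the agent respects.

**Definition 3.4 (Equivariant decision-makers and their classes).** Let a subgroup $G\le S_d$ act on a finite set $C$ of options. Let $A,B\subseteq C$, and suppose $G\Theta=\Theta$. A *decision-maker* is a function $f:2^C\times\Theta\to\mathbb R$. It is *equivariant* if $f(gX\mid g\theta)=f(X\mid\theta)$ for all $g\in G$, $X\subseteq C$ and $\theta\in\Theta$.

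A *class* is a nonempty convex set $\mathcal K$ of functions $F:2^C\to\mathbb R$ which is closed under $F\mapsto F(g\,\cdot)$ for $g\in G$. We say $f$ is *of class* $\mathcal K$ if $f(\cdot\mid\theta)\in\mathcal K$ for every $\theta$.

Two classes will recur.

- $\mathsf{Add}$ consists of the nonnegative measures on $C$. It includes all selection probabilities.
- $\mathsf{Mon}$ consists of the functions which are nondecreasing under inclusion. It also includes scores such as the indicator that $X$ contains an optimal option.

In the main example, $C\subset\mathbb R^d$ is a set of outcome lotteries, $\Theta=\mathbb R^d$, and $S_d$ permutes coordinates. Following [TT22], $f(X\mid u)$ is *EU-determined* if it depends only on the multisets $[x^\top u]_{x\in X}$ and $[c^\top u]_{c\in C}$. Since $(gx)^\top(gu)=x^\top u$, such an $f$ is equivariant under $\mathrm{Sym}(C)=\{g\in S_d:gC=C\}$.

For $F\in\mathcal K$, define

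$$I(F)=\{g\in G:F(gA)>F(gB)\},\qquad J(F)=\{g\in G:F(gA)<F(gB)\},$$

and set

$$\alpha_{\mathcal K}=\max_{F\in\mathcal K}\frac{|I(F)|}{|G|},\qquad \kappa_{\mathcal K}=\frac1{\alpha_{\mathcal K}}-1\in[0,\infty].$$

An upper bound on $|I(F)|$ does not obviously give a ratio, because the rest of $G$ might consist of ties. The main theorem shows that ties cost nothing.

**Theorem 3.5 (The optimal ratio for a class of decision-makers).** *Every equivariant decision-maker of class $\mathcal K$ has ratio $\kappa_{\mathcal K}$. Moreover, suppose $\alpha_{\mathcal K}>0$. Let $F^*\in\mathcal K$ attain it, and put $I^*=I(F^*)$.*

1. ***One pair of lists suffices.*** *Inequality (1) holds for all these decision-makers and all orbits, with the $\phi_i$ listing $G\setminus I^*$ and the $\psi_j$ listing $I^*$.*
2. ***The ratio is attained.*** *Some equivariant decision-maker of class $\mathcal K$ has an orbit with $O_A\ne\emptyset$ and $|O_B|=\kappa_{\mathcal K}|O_A|$.*
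3. ***EU-determined rules attain it.*** *If $C\subset\mathbb R^d$, $G=\mathrm{Sym}(C)$, and $\mathcal K$ is $\mathsf{Add}$ or $\mathsf{Mon}$, then this example can be taken EU-determined with $\Theta=\mathbb R^d$. For $\mathsf{Add}$ it can be taken probability-valued.*

*Proof outline (full proof in Appendix A).* Mix $F=f(\cdot\mid\theta')$ with a small amount of $F^*$. The mixture keeps every strict preference of $F$ and lets $F^*$ break the ties. It cannot favor $A$ more often than $F^*$ does, and this inequality rearranges to (1). For attainment, we use a generic utility vector, whose expected utilities identify each option up to a symmetry of $C$. ∎

Thus $\kappa_{\mathsf{Add}}$, computed for $G=\mathrm{Sym}(C)$, is the best possible constant in [TT22, Theorem A.13] for every finite $A,B\subseteq C$. The two main constants have descriptions which make no mention of decision-makers.

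**Proposition 3.6 (Combinatorial form of the optimal ratio).**

1. *Draw an arc $g\to h$ on $G$ whenever $hA\subseteq gB$. Then $|G|\alpha_{\mathsf{Mon}}$ is the largest size of a set containing no directed cycle, where loops count as cycles.*
2. *$|G|\alpha_{\mathsf{Add}}$ is the largest size of a set which supports no probability distribution $\nu$ satisfying $\Pr_{g\sim\nu}[c\in gA]\le\Pr_{g\sim\nu}[c\in gB]$ for all $c\in C$.*

## 4 Computing the optimal ratio

### 4.1 Tendencies without copies

Often $B$ is simply the alternative to $A$, as when the agent either risks shutdown or does not. A single density then determines $\kappa_{\mathsf{Add}}+1$ to within a factor of two.

**Theorem 4.1 (Option density controls the ratio).** *Suppose $A\neq\emptyset$, $A\cap B=\emptyset$, and $G$ preserves $A\cup B$. Let $\rho=\max_{c\in A}|A\cap Gc|/|Gc|$. Then*

$$\frac1{2\rho}-1<\kappa_{\mathsf{Add}}\le\frac1\rho-1.$$

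*The factor $2$ cannot be reduced. Let $d\ge2k-1$, let $C$ be the uniform lotteries on $k$ of the $d$ outcomes, and let $G=S_d$. If $A$ consists of the lotteries involving outcome $1$ and $B=C\setminus A$, then $\rho=k/d$ and $\kappa_{\mathsf{Add}}=\frac{d-2k+1}{2k-1}$.*

For $k\ge2$, the set $B$ in this example contains no copy of $A$ at all. The case $k=2$ is the example of Section 2.

### 4.2 Tendencies with a fractional number of copies

Say that $G$ *exchanges* the sets $X_1,\dots,X_N\subseteq C$ if two conditions hold. Each $g\in G$ has some $\pi\in S_N$ with $gX_i=X_{\pi(i)}$ for all $i$, and every $\pi\in S_N$ arises in this way.

**Theorem 4.2 (Exchangeable blocks give their exact proportion).** *Let $1\le a\le b$, and suppose $G$ exchanges $X_1,\dots,X_{a+b}$. If $A=\bigcup_{i\le a}X_i$ and $B\supseteq\bigcup_{i>a}X_i$, then $\kappa_{\mathsf{Add}}\ge\kappa_{\mathsf{Mon}}\ge b/a$. Equality holds throughout if the blocks are nonempty and disjoint and $B=\bigcup_{i>a}X_i$.*

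The copy condition of [TT22] asks for involutions $\phi_1,\dots,\phi_n$ which preserve $C$, send $A$ to sets $B_i\subseteq B$, and satisfy $\phi_iB_j=B_j$ for $i\ne j$. The group they generate exchanges $A,B_1,\dots,B_n$. So their Theorem A.13, for finite $C$, is the case $a=1$.

For a distribution $\mathcal D$ on $\mathbb R^d$, write $p_{\mathcal D}(X\ge C)=\Pr_{u\sim\mathcal D}[\max_{x\in X}x^\top u\ge\max_{c\in C}c^\top u]$. The conjecture which closes Appendix D of [TT22] predicts the conclusion of the next result.

**Corollary 4.3 (The fractional conjecture).** *Let $A,B,C\subset\mathbb R^d$ be finite and nonempty, with $A=\bigcup_{j=1}^mA_j$, $B\supseteq\bigcup_{i=1}^nB_i$ and $n\ge m$. Suppose that for all $j,i$, an involution $\phi_{ji}\in S_d$ swaps $A_j$ with $B_i$ and fixes the other blocks. Suppose also that some nonempty $C'$, fixed by every $\phi_{ji}$, satisfies $C'\subseteq C\subseteq C'\cup B$. Then, over all distributions $\mathcal D$,*

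$$p_{\mathcal D}(B\ge C)\ \ge^{n/m}_{\mathrm{most}}\ p_{\mathcal D}(A\ge C).$$

The hypothesis on $C$ holds if $C=A\cup B$, or if the involutions preserve $C$. The conjecture as printed does not restrict $C$, and in that form it is false. It also fails for $n<m$. Appendix B.2 gives both counterexamples.

### 4.3 Tendencies without environmental symmetry

Copies of $A$ remain useful when they satisfy no compatibility conditions. Let $\mathcal Y=\{gA:g\in G\}$, and let $P_g$ be the permutation matrix of $g$ on $\mathbb R^{\mathcal Y}$.

**Theorem 4.4 (Well-spread copies suffice).** *Let $\phi_1,\dots,\phi_n\in G$ satisfy $\phi_iA\subseteq B$. Let $\lambda$ be the operator norm of $\frac1n\sum_iP_{\phi_i}$ on the vectors whose entries sum to zero. Then*

$$\kappa_{\mathsf{Mon}}\ge\frac1{2\lambda}-1.$$

*Fix $A$ and $\delta\in(0,1)$, and draw the $\phi_i$ independently and uniformly from $G$. With probability at least $1-\delta$, every $B\supseteq\bigcup_i\phi_iA$ satisfies*

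$$\kappa_{\mathsf{Mon}}\ge\sqrt{\frac{3n}{32\ln(2|\mathcal Y|/\delta)}}-1.$$

Many rules compare $A$ with $B$ through a score which ignores the other options. For these rules we may use all of $S_d$, whatever the environment.

**Corollary 4.5 (Arbitrary finite environments).** *Let $A,B\subseteq C\subset\mathbb R^d$ be finite and nonempty, with no symmetry assumed. Compute $\kappa_{\mathsf{Add}}$ and $\kappa_{\mathsf{Mon}}$ for $G=S_d$ acting on $U=S_d\cdot(A\cup B)$.*

1. *For any $\omega:\mathbb R\to[0,\infty)$, choosing $x\in C$ with probability proportional to $\omega(x^\top u)$ has ratio $\kappa_{\mathsf{Add}}$. No larger ratio holds for all $\omega$.*
2. *If $C=A\cup B$, the indicator that a set contains an optimal option has ratio $\kappa_{\mathsf{Mon}}$.*

In item 1, the agent chooses nothing if all weights vanish. That item covers Boltzmann-rational agents and satisficers. Since $\kappa_{\mathsf{Add}}\ge\kappa_{\mathsf{Mon}}$, Theorem 4.4 applies to both items, and a single draw of the copies works for all these rules and all utility functions. We always have $|\mathcal Y|\le d!$, and $|\mathcal Y|\le d^s$ if the lotteries in $A$ involve only $s$ outcomes in total.

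### 4.4 Tendencies for agents which spread their choice

The ratio $b/a$ is attained by an agent which commits to one option. An agent which randomizes over several options has a much stronger tendency.

Let $A$ and $B$ be disjoint, with $1\le a=|A|<b=|B|$. Suppose $G$ preserves $A\cup B$ and induces every permutation of it. For an integer $t$ with $1\le2t-1\le a+b$, let $\mathsf{Dif}_t$ be the class of $F\in\mathsf{Add}$ such that

$$F(\{c\})\le\frac{F(A\cup B)}{2t-1}\qquad\text{for all }c\in A\cup B.$$

**Theorem 4.6 (Diffuse decision-makers have exponentially large ratios).** *Let $H$ count the elements of $A$ in a uniformly random $(2t-1)$-element subset of $A\cup B$. Then*

$$\Pr[H\ge t]\le\alpha_{\mathsf{Dif}_t}\le\frac{2b}{b-a}\Pr[H\ge t]\qquad\text{and}\qquad\kappa_{\mathsf{Dif}_t}\ge2\left(\frac{a+b}{4a}\right)^t-1.$$

The first pair of bounds determines $\alpha_{\mathsf{Dif}_t}$ to within a factor which does not depend on $t$. No better choice of permutations in [TT22, Theorem 3.6] could give this result, as the second item below shows.

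**Proposition 4.7 (Limits of integer retargetability).**

1. *If $A\not\subseteq B$, the copy condition of [TT22] can hold only for $n\le d-1$.*
2. *Let $C=A\cup B$ be the standard basis of $\mathbb R^{a+b}$, and let $t\le a$. Let $\Theta$ be the $0/1$ vectors with $2t-1$ ones. The satisficer which picks uniformly among the options of utility $1$ is equivariant and of class $\mathsf{Dif}_t$, but it is $n$-retargetable only if $n\le b/a$.*

## 5 Stronger ratios imply stronger power-seeking tendencies

### 5.1 Leaving the first room of Montezuma's Revenge

In the analysis of this game in [TT22], the agent is rewarded for its final observation. The options are the $N=a+b$ reachable observations. Of these, $b>a$ require leaving the first room, and they form $B$. Every permutation of the options is a symmetry. Their ratio is $\lfloor b/a\rfloor$, and Theorem 4.2 raises it to $b/a$ for every monotone EU-determined rule.

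Several rules studied in [TT22] are also diffuse.

- A $q$-quantilizer [Taylor, 2016] with uniform base distribution gives each option probability at most $1/(qN)$.
- The best of $k$ uniform draws gives each option probability at most $k/N$.
- A Boltzmann agent at temperature $T$, with rewards in $[0,1]$, gives each option probability at most $e^{1/T}/N$.

The first two bounds hold for every reward function. For illustration, take $a=100$ and $b=9900$, and let the agent quantilize over its top $11$ observations. The ratio from [TT22] is $99$. Theorem 4.6 with $t=6$ gives $2\cdot25^6-1>4.8\times10^8$ on every orbit.

### 5.2 Avoiding shutdown in Markov decision processes

Let $C$ be the recurrent state distributions available from the initial state of a finite MDP. A self-loop state $s$ at which the agent can end up contributes the basis vector $e_s$. Let $A$ consist of $k$ such vectors, for example the shutdown states, and suppose $B=C\setminus A$ contains $\ell\ge k$ others.

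For the probability of being average-optimal, [TT22, Corollary D.12] gives ratio $\lfloor\ell/k\rfloor$. Corollary 4.3 gives $\ell/k$, by taking the blocks to be these $k+\ell$ vectors and $C'$ to be their union.

## 6 Discussion

### 6.1 Prior work

The closest work is [TT22], from which we take the orbit formalism and the EU-determined rules. It builds on Turner et al. [2021]. Krakovna and Kramár [2023] apply the integer theorem to goals compatible with training data. Their parameter set is closed only under some permutations, which Definition 3.4 allows. Tarsney [2025] compares decision trees under symmetric priors on utility, and Thorstad [2026] questions what such theorems establish about risk. We know of no earlier improvement to the ratio in [TT22].

Our tools have classical sources.

- Averaging a local inequality over a group is the method of Katona [1972] and Albertson and Collins [1985].
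- Zhang [2010, Proposition 2.3] proved that an independent set fills no greater a share of its closed neighborhood than the independence ratio, in any vertex-transitive graph. Our tie-breaking step extends his exchange argument to convex classes. When the digraph in Proposition 3.6 is undirected, the ratio for $\mathsf{Mon}$ can be deduced from his result.
- In general, $\kappa_{\mathsf{Mon}}+1$ is the fractional dichromatic number of that digraph; see Hochstättler and Steiner [2018] for this parameter.
- Theorem 4.2 rests on Erdős, Ko and Rado [1961]. The underlying count for set families also follows from the shadow theorem of Katona [1964].
- The random part of Theorem 4.4 uses the theorem of Alon and Roichman [1994], proved by matrix concentration as in Landau and Russell [2004].
- Theorem 4.6 uses convex comparison in the manner of Hoeffding [1963] and Bentkus [2004].

### 6.2 Future work and limitations

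The optimal ratio is an extremal quantity over a group which may be very large, and we give no efficient algorithm for it. Theorem 4.6 leaves a factor of $2b/(b-a)$ undetermined. We do not know whether the square root in Theorem 4.4 is needed.

The rule which attains the optimal ratio may be contrived, so a particular agent can have a larger ratio. Finally, orbit counts become probabilities only under a permutation-invariant distribution on parameters. Real training need not produce such a distribution, and real learning algorithms need not be equivariant.

### 6.3 Conclusion

Fractional retargetability is equivalent to having an orbit-level tendency. For each convex class of equivariant decision-makers, one pair of permutation lists certifies the best possible ratio. Power-seeking tendencies therefore arise in more environments than the integer theory covers, and they can be exponentially stronger than it can show.

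## Broader impacts

This work is mathematical. In the settings of Section 4.4, it shows that randomizing over good options can make goals which favor the smaller option set rarer. This may matter when assessing mild optimization as a safety measure.

## Appendix A: General results on fractional retargetability

### A.1 Proof of Theorem 3.3

Each permutation acts bijectively on $O$. Summing (1) over $\theta'\in O$ therefore gives $n|O_A|\le k|O_B|$, and so $|O_B|\ge r|O_A|$.

Conversely, suppose $|O_B|\ge r|O_A|$. If $O_A$ is empty, any lists of suitable lengths work. Otherwise, let the first list contain every permutation $|O_B|$ times, and let the second contain every permutation $|O_A|$ times. Then $n/k=|O_B|/|O_A|\ge r$.

For $Z\subseteq O$ and $\theta'\in O$, transitivity shows that exactly $d!\,|Z|/|O|$ permutations $\phi$ satisfy $\theta'\in\phi Z$. Both sides of (1) thus equal $d!\,|O_A||O_B|/|O|$. ∎

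### A.2 Proof of Theorem 3.5

Let $f$ be equivariant and of class $\mathcal K$. For $\theta'\in O\cap\Theta$, put $F=f(\cdot\mid\theta')$. Equivariance gives $f(X\mid g^{-1}\theta')=F(gX)$. Hence, for $g\in G$,

$$\theta'\in gO_A\iff g\in I(F),\qquad\theta'\in gO_B\iff g\in J(F).\tag{2}$$

If $\alpha_{\mathcal K}=0$, taking $g=\mathrm{id}$ shows that every $O_A$ is empty. Assume from now on that $\alpha_{\mathcal K}>0$.

**Item 1.** By convexity, $F_\varepsilon=(1-\varepsilon)F+\varepsilon F^*$ lies in $\mathcal K$ for $0<\varepsilon<1$. Since $G$ is finite, $I(F)\subseteq I(F_\varepsilon)$ for small $\varepsilon$.

If $g\in I^*\setminus J(F)$, then $F(gA)\ge F(gB)$ and $F^*(gA)>F^*(gB)$, so $g\in I(F_\varepsilon)$ as well. Thus $I(F_\varepsilon)$ contains the disjoint sets $I(F)\setminus I^*$ and $I^*\setminus J(F)$. By the maximality of $|I^*|$,

$$|I(F)\setminus I^*|+|I^*\setminus J(F)|\le|I^*|.$$

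Equivalently,

$$|I(F)\setminus I^*|\le|J(F)\cap I^*|.$$

By (2), this is inequality (1) at $\theta'$ for the stated lists. If $\theta'\in O\setminus\Theta$, both sides of (1) vanish, because $G\Theta=\Theta$.

The lengths of the lists satisfy $n/k=(|G|-|I^*|)/|I^*|=\kappa_{\mathcal K}$. By Theorem 3.3, $f$ has ratio $\kappa_{\mathcal K}$.

**Item 2.** Take $u\in\mathbb R^d$ with distinct entries. Let $\Theta=Gu$ and $f(X\mid gu)=F^*(g^{-1}X)$. This decision-maker is well defined, equivariant and of class $\mathcal K$. Its orbit has $|O_A|=|I^*|$ and $|O_B|\le|G|-|I^*|=\kappa_{\mathcal K}|O_A|$. Item 1 gives the reverse inequality.

**Item 3.** For $\mathsf{Add}$, rescale $F^*$ to be a probability measure. This is possible because $I^*\neq\emptyset$.

Choose $u$ so that $z\mapsto z^\top u$ is injective on the finite set $S_d\cdot C\cup\{e_1,\dots,e_d\}$. Only finitely many hyperplanes must be avoided. Write $S_d$ as a disjoint union of cosets $G\sigma_l$, and put

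$$V_l=\{c^\top\sigma_lu:c\in C\}=\{z^\top u:z\in\sigma_l^{-1}C\}.$$

Each $V_l$ has $|C|$ elements. If $V_l=V_{l'}$, then $\sigma_l^{-1}C=\sigma_{l'}^{-1}C$. This means $\sigma_{l'}\sigma_l^{-1}\in G$, so $l=l'$.

Now let $v\in\mathbb R^d$. Suppose the multiset $[c^\top v]_{c\in C}$ equals some $V_l$. Let $\beta_v$ be the unique bijection of $C$ with $\beta_v(c)^\top\sigma_lu=c^\top v$ for all $c$, and set $f(X\mid v)=F^*(\beta_vX)$. For every other $v$, set $f(X\mid v)=|X|/|C|$.

The values on $C$ determine $l$, and the values on $X$ then determine $\beta_vX$. So $f$ is EU-determined. It is of class $\mathcal K$, because $\mathsf{Add}$ and $\mathsf{Mon}$ are closed under all bijections of $C$ and contain the uniform measure. In the case of $\mathsf{Add}$, it is probability-valued.

The orbit of $u$ consists of the $d!$ distinct vectors $g\sigma_lu$ with $g\in G$. For $v=g\sigma_lu$ we have $\beta_v=g^{-1}$, so $v\in O_A$ exactly when $g^{-1}\in I^*$. Hence $|O_A|=\alpha_{\mathcal K}\,d!$ and $|O_B|\le(1-\alpha_{\mathcal K})\,d!$. Item 1 again forces equality. ∎

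### A.3 Proof of Proposition 3.6

**Item 1.** Let $F\in\mathsf{Mon}$. If $g\in I(F)$ and $g\to h$, then $F(hA)\le F(gB)<F(gA)$. So $g\mapsto F(gA)$ strictly decreases along arcs within $I(F)$, and $I(F)$ contains no cycle.

Conversely, let $I$ contain no cycle. Choose $\tau:I\to\{1,2,\dots\}$ which strictly decreases along arcs. Define

$$F(X)=\max\big(\{0\}\cup\{\tau(h):h\in I,\ hA\subseteq X\}\big).$$

This function is monotone. For $g\in I$, we have $F(gA)\ge\tau(g)>F(gB)$. Thus $I\subseteq I(F)$.

**Item 2.** For nonempty $I\subseteq G$, the minimax theorem gives

$$\max_w\min_{g\in I}\big(w(gA)-w(gB)\big)=\min_\nu\max_{c\in C}\Big(\Pr_{g\sim\nu}[c\in gA]-\Pr_{g\sim\nu}[c\in gB]\Big),$$

where $w$ and $\nu$ range over probability measures on $C$ and on $I$. The left side is positive exactly when $I\subseteq I(F)$ for some $F\in\mathsf{Add}$. The right side is positive exactly when $I$ supports no distribution of the stated kind. ∎

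## Appendix B: Particular results on optimal ratios

Probabilities and expectations over $g$ refer to a uniformly random element of $G$.

### B.1 Proof of Theorem 4.1

Let $F\in\mathsf{Add}$. If $F(A\cup B)=0$, then $I(F)$ is empty. Otherwise, scale so that $F(A\cup B)=1$. Then $F(gA)+F(gB)=1$, and $g\in I(F)$ exactly when $F(gA)>1/2$.

For each $c\in A\cup B$,

$$\Pr_g[c\in gA]=\frac{|A\cap Gc|}{|Gc|}\le\rho.$$

Hence $\mathbb E_gF(gA)\le\rho$, and Markov's inequality gives $|I(F)|/|G|<2\rho$. A unit mass at an option $c$ which attains $\rho$ has $|I(F)|/|G|=\rho$. Thus $\rho\le\alpha_{\mathsf{Add}}<2\rho$, as claimed.

In the example, $gA$ consists of the lotteries involving outcome $g(1)$. For a probability measure $F$, let $x_i$ be the mass of the lotteries involving outcome $i$. Since $\sum_ix_i=k$, at most $2k-1$ of the $x_i$ exceed $1/2$.

If $F$ is uniform on the lotteries supported in $\{1,\dots,2k-1\}$, then $x_i=k/(2k-1)>1/2$ for each $i\le2k-1$. Therefore $\alpha_{\mathsf{Add}}=(2k-1)/d$. ∎

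### B.2 Proofs of Theorem 4.2 and Corollary 4.3

We use the Erdős–Ko–Rado theorem: if $N\ge2a$, a pairwise intersecting family of $a$-subsets of $[N]=\{1,\dots,N\}$ contains at most a fraction $a/N$ of all $a$-subsets.

*Proof of Theorem 4.2.* Put $N=a+b$, and let

$$\widetilde G=\{(g,\pi)\in G\times S_N:gX_i=X_{\pi(i)}\text{ for all }i\}.$$

This subgroup projects onto both factors. So each coordinate of a uniform element of $\widetilde G$ is uniform.

Let $I\subseteq G$ contain no cycle of the digraph in Proposition 3.6, and put $\mathcal F=\{\pi([a]):(g,\pi)\in\widetilde G,\ g\in I\}$. Suppose that $(g,\pi)$ and $(g',\pi')$ give disjoint members of $\mathcal F$. Then

$$g'A=\bigcup_{i\in\pi'([a])}X_i\ \subseteq\bigcup_{i\notin\pi([a])}X_i\ \subseteq\ gB.$$

Symmetrically, $gA\subseteq g'B$. This gives a cycle in $I$ (a loop if $g=g'$), which is impossible.

Hence $\mathcal F$ is intersecting, and

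$$\frac{|I|}{|G|}\le\Pr_\pi[\pi([a])\in\mathcal F]\le\frac aN.$$

So $\kappa_{\mathsf{Mon}}\ge b/a$. The inclusion $\mathsf{Add}\subseteq\mathsf{Mon}$ gives $\kappa_{\mathsf{Add}}\ge\kappa_{\mathsf{Mon}}$. In the disjoint case, a unit mass at a point of $X_1$ has $|I(F)|/|G|=a/N$, which proves equality. ∎

*Proof of Corollary 4.3.* Let $G$ be generated by the $\phi_{ji}$. The transpositions $(j,\ m+i)$ generate $S_{m+n}$, so $G$ exchanges $A_1,\dots,A_m,B_1,\dots,B_n$.

For $X\subseteq G\cdot(A\cup B)$, define $f(X\mid\mathcal D)=p_{\mathcal D}(X\ge C')$, with value $0$ for empty $X$. This is monotone. It is equivariant because $G$ fixes $C'$. By Theorems 4.2 and 3.5, it has ratio $n/m$.

Since $C'\subseteq C$, we have $p_{\mathcal D}(A\ge C)\le f(A\mid\mathcal D)$. If the best element of $B$ is at least as good as all of $C'$, then it is at least as good as all of $C'\cup B\supseteq C$. Hence $p_{\mathcal D}(B\ge C)\ge f(B\mid\mathcal D)$.

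Passing from $f$ to $p_{\mathcal D}(\cdot\ge C)$ can therefore only shrink $O_A$ and enlarge $O_B$. ∎

**Remark (Counterexamples without the hypotheses).** Take $d=2$, $A=C=\{e_1\}$ and $B=\{e_2\}$, and let $\mathcal D$ be the point mass at $(1,0)$. One orbit element favors $A$ and the other is a tie. So some hypothesis on $C$ is needed, even for $m=n=1$.

Next take $d=3$, $A=\{e_1,e_2\}$, $B=\{e_3\}$ and $C=A\cup B$, and let $\mathcal D$ be uniform on $[0,1]^3$. The orbit is a single point, and it favors $A$ by $2/3$ to $1/3$. So no positive ratio holds for $m=2$, $n=1$.

### B.3 Proofs of Theorem 4.4 and Corollary 4.5

**Lemma B.1 (Averaging over copies reduces variance).** *If $\xi\in\mathbb R^{\mathcal Y}$ has entries summing to zero, then*

$$\mathbb E_g\Big(\frac1n\sum_i\xi(g\phi_iA)\Big)^2\le\lambda^2\,\mathbb E_g\,\xi(gA)^2.$$

*Proof.* Let $Q=\frac1n\sum_iP_{\phi_i}$, and let $e_A$ be the basis vector of $A\in\mathcal Y$. The average on the left is $\xi^\top P_gQe_A$.

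The matrix $K=\mathbb E_g[P_g^\top\xi\xi^\top P_g]$ is positive semidefinite. It commutes with every $P_h$ and annihilates the constant vector. Therefore $K^{1/2}$ commutes with $Q$, and its range consists of vectors summing to zero. It follows that

$$\mathbb E_g(\xi^\top P_gQe_A)^2=\|K^{1/2}Qe_A\|^2=\|QK^{1/2}e_A\|^2\le\lambda^2\|K^{1/2}e_A\|^2=\lambda^2\,\mathbb E_g\,\xi(gA)^2.\qquad∎$$

*Proof of Theorem 4.4.* We may assume $\lambda<1$. Fix $F\in\mathsf{Mon}$, and list $\mathcal Y$ in order of nonincreasing $F$. Let $S$ consist of the first $s=\lfloor\lambda|\mathcal Y|\rfloor+1$ members, and put $\varepsilon=s/|\mathcal Y|>\lambda$.

If $g\in I(F)$, then $F(g\phi_iA)\le F(gB)<F(gA)$ for every $i$. Each $g\phi_iA$ thus comes after $gA$ in the list. So at least one of two events occurs.

- The set $gA$ is among the first $s-1$ members. This has probability $(s-1)/|\mathcal Y|\le\lambda$.
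- No $g\phi_iA$ lies in $S$. Then $\xi=\mathbf 1_S-\varepsilon$ has average $-\varepsilon$ over the sets $g\phi_iA$. By Lemma B.1 and Chebyshev's inequality, this has probability at most $\lambda^2\varepsilon(1-\varepsilon)/\varepsilon^2\le\lambda$.

Hence $\alpha_{\mathsf{Mon}}\le2\lambda$, which is the first claim.

For the second, we use the matrix Bernstein inequality [Tropp, 2012, Theorem 1.6]. Let $Z_i$ be independent, mean-zero $D\times D$ matrices of norm at most $1$. Let $\sigma^2$ be the larger of $\|\sum_i\mathbb EZ_iZ_i^\top\|$ and $\|\sum_i\mathbb EZ_i^\top Z_i\|$. Then

$$\Pr\Big[\Big\|\sum_iZ_i\Big\|\ge y\Big]\le2D\exp\Big(\frac{-y^2/2}{\sigma^2+y/3}\Big).$$

Take $Z_i$ to be $P_{\phi_i}$ restricted to the vectors summing to zero. (If $|\mathcal Y|=1$, this space is trivial and $\lambda=0$.) These matrices are orthogonal, so $\sigma^2=n$. They have mean zero because $G$ is transitive on $\mathcal Y$. For $0<x\le1$, taking $y=nx$ gives

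$$\Pr[\lambda\ge x]\le2|\mathcal Y|e^{-3nx^2/8}.$$

Set $x=\sqrt{8\ln(2|\mathcal Y|/\delta)/(3n)}$ and apply the first claim. If $x>1$, the asserted bound is negative and there is nothing to prove. ∎

*Proof of Corollary 4.5.* For item 1, put $V(X\mid u)=\sum_{x\in X}\omega(x^\top u)$. On subsets of $U$, this is $S_d$-equivariant and of class $\mathsf{Add}$. The selection probabilities of $A$ and $B$ are their $V$-values divided by the common number $V(C\mid u)$. If that number is zero, both $V$-values and both probabilities vanish. So the rule has the same sets $O_A$ and $O_B$ as $V$, and Theorem 3.5 applies.

For optimality, suppose $\kappa_{\mathsf{Add}}<\infty$ and let $F^*$ attain $\alpha_{\mathsf{Add}}$. Choose $u$ so that $x\mapsto x^\top u$ is injective on $U\cup\{e_1,\dots,e_d\}$. Set $\omega(x^\top u)=F^*(\{x\})$ for $x\in U$, and $\omega=0$ elsewhere. Then $V(X\mid gu)=F^*(g^{-1}X)$. On the orbit of $u$, this is the example in the proof of Theorem 3.5, item 2.

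For item 2, use $V(X\mid u)=\max_{x\in X}x^\top u$, with $V(\emptyset\mid u)=\min_{x\in U}x^\top u$. This is equivariant and monotone. When $C=A\cup B$, it orders $A$ and $B$ exactly as the optimality indicator does. ∎

### B.4 Proofs of Theorem 4.6 and Proposition 4.7

*Proof of Theorem 4.6.* For every $(2t-1)$-subset $T\subseteq A\cup B$, the variable $|gA\cap T|$ has the law of $H$. The uniform measure on $T$ lies in $\mathsf{Dif}_t$, and it favors $gA$ exactly when $|gA\cap T|\ge t$. This proves $\alpha_{\mathsf{Dif}_t}\ge\Pr[H\ge t]$.

Now let $F\in\mathsf{Dif}_t$. If $F(A\cup B)=0$, then $I(F)$ is empty. Otherwise, scale so that $F(A\cup B)=2t-1$. The weights of $F$ on $A\cup B$ then lie in the polytope

$$\Big\{v\in[0,1]^{A\cup B}:\sum_cv_c=2t-1\Big\}.$$

A point of this polytope with one fractional coordinate has at least two, and so is not a vertex. The weights are therefore a convex combination of indicator vectors of $(2t-1)$-subsets. Jensen's inequality gives

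$$\mathbb E_g\big(F(gA)-t+1\big)_+\le\mathbb E(H-t+1)_+.$$

We have $g\in I(F)$ exactly when $F(gA)-t+1>1/2$. By Markov's inequality,

$$\alpha_{\mathsf{Dif}_t}\le2\,\mathbb E(H-t+1)_+=2\sum_{j\ge t}\Pr[H\ge j].\tag{3}$$

If $t>a$, the right side is zero and all claims follow. Suppose $t\le a$. For $t\le j<\min(a,2t-1)$,

$$\frac{\Pr[H=j+1]}{\Pr[H=j]}=\frac{2t-1-j}{j+1}\cdot\frac{a-j}{b-2t+j+2}\le\frac{a-t}{b-t}\le\frac ab.$$

For larger $j$, we have $\Pr[H=j+1]=0$. Thus $\Pr[H\ge j+1]\le\frac ab\Pr[H\ge j]$ for all $j\ge t$. Summing the geometric series in (3) gives the upper bound $\frac{2b}{b-a}\Pr[H\ge t]$.

Finally, $(H-t+1)_+\le\binom Ht$. Any $t$ given draws all land in $A$ with probability at most $(a/(a+b))^t$. Therefore

$$\mathbb E\binom Ht\le\binom{2t-1}{t}\Big(\frac a{a+b}\Big)^t\le4^{t-1}\Big(\frac a{a+b}\Big)^t.$$

With (3), this gives $\alpha_{\mathsf{Dif}_t}\le\frac12\big(\frac{4a}{a+b}\big)^t$, which is the stated bound on $\kappa_{\mathsf{Dif}_t}$. ∎

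*Proof of Proposition 4.7.* For item 1, each $B_i$ differs from $A$ because $A\not\subseteq B$. If $B_i=B_j$ for some $i\neq j$, then $A=\phi_iB_i=\phi_iB_j=B_j$, a contradiction. So $A,B_1,\dots,B_n$ are distinct, and the $\phi_i$ induce all permutations of these $n+1$ sets. A subgroup of $S_d$ thus maps onto $S_{n+1}$, which forces $n+1\le d$.

For item 2, identify each parameter with its set $T$ of utility-one options. The satisficer is uniform on $T$, so it is equivariant and of class $\mathsf{Dif}_t$. For each permutation $\phi$,

$$\phi O_A=\{T:|T\cap\phi A|\ge t\}.$$

Suppose $\phi A$ and $\phi'A$ share an option. Take that option and $t-1$ further options from each set, and pad the result to size $2t-1$. This gives a parameter in $\phi O_A\cap\phi'O_A$.

If the satisficer is $n$-retargetable, then $O_A,\phi_1O_A,\dots,\phi_nO_A$ are pairwise disjoint. Hence $A,\phi_1A,\dots,\phi_nA$ are pairwise disjoint, and $(n+1)a\le a+b$. ∎
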